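\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Population Flow and Epidemic Spread: A Short Proof of Convergence for Non-Degenerate Rates and Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence theorem of Butler, Zhang, Walter, Nair, Stern, and Par\'e for a discrete-time SEIR model with population flows. When the model is well defined, the flows are balanced and repeatedly strongly connected, and the rates and flows do not degenerate over time, every trajectory tends to a healthy state with the same susceptible proportion in all sub-populations. The proof follows one monotone number, the largest ratio $s_i/(s_i+r_i)$ in the network, and needs no consensus theorem. Non-degeneracy is automatic for constant or periodic parameters. It is used in the original proof but omitted from the original statement, which we show is false without it.
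\end{abstract}

\section{Introduction}
Travel carries an infection from one city to another, and it keeps mixing their inhabitants after the outbreak has passed. Butler et al.~\cite{butler} describe both effects with a networked susceptible-exposed-infected-removed (SEIR) model in which infected individuals have their own probability of traveling. Their main result \cite[Theorem~1]{butler} says that the infection dies out and that the susceptible proportions approach a common value. A continuous-time variant with loss of immunity is studied in~\cite{seirs}.

The argument in \cite{butler} first shows that the infection vanishes. It then sets the infected states to zero in the susceptible dynamics, checks that the resulting matrices are row stochastic, and invokes the consensus theorem of Blondel et al.~\cite{blondel}. Since the infection generally vanishes only in the limit, a complete proof along these lines needs both that theorem and a perturbation result to return to the actual trajectory (see, e.g., \cite{popescu} for results of this type).

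We avoid both by comparing the susceptible individuals with the recovered ones. The two groups travel by the same rule, while the disease only shrinks the first and enlarges the second. Hence the largest ratio $s_i/(s_i+r_i)$ never increases, even at the height of the epidemic. If some sub-population stayed well below this maximum, travel would keep pulling the maximum down by a fixed amount, which is impossible.

The ingredients have precedents. Taking the ratio of two quantities moved by the same matrix is the idea of the push-sum algorithm~\cite{kempe,benezit}. That a one-sided inequality and a monotone maximum suffice for consensus is the theme of the work of Proskurnikov, Calafiore, and Cao~\cite{rai}, which is the closest to ours in method. Lemma~\ref{lem:spread} is the standard reachability estimate (e.g., \cite[Lemma~1]{olshevsky}), and our extinction step is the summation argument of \cite{butler}, applied to head counts. Our contribution is to apply the ratio idea to the susceptible and recovered states of the full nonlinear model. No cited result is used in our proofs.

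\subsection{Contributions}
\begin{enumerate}
\item We prove the convergence theorem of \cite{butler} from first principles, allowing heterogeneous time-varying rates, switching directed graphs, and infection-dependent travel. The hypotheses are those of \cite{butler}, with one step-size condition corrected and non-degeneracy made explicit (Remarks~\ref{rem:step} and~\ref{rem:nondeg}).
\item The same ratio gives Lyapunov stability of the homogeneous healthy states below an explicit threshold, and the convergence proof extends to the travel restriction of \cite{butler} and to vaccination.
\item We show that neither part of the non-degeneracy assumption can be deleted, and that the asymptotic stability asserted in \cite{butler} has to be understood as convergence.
\end{enumerate}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:control} treats the controlled system, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} concludes.

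\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\mathbf 0$, $\mathbf 1$ for the all-zero and all-one vectors. Vector inequalities are entrywise, and $|v|$ is the sum of the entries of a vector $v\ge\mathbf 0$. Superscripts $k$ and $t$ on states, parameters, and matrices are time steps.

\section{SEIR Model with Network Flows}\label{sec:model}
In this section, we recall the model of \cite{butler} and write it in head counts. Sub-population $i\in[n]$ has size $N_i>0$, and $N=(N_i)$. Its susceptible, exposed, infected, and recovered proportions are $s_i^k,e_i^k,x_i^k,r_i^k$. Multiplying them by $N_i$ gives the head counts $S_i^k,E_i^k,I_i^k,R_i^k$. The initial proportions are non-negative and sum to one at each node.

Let $F_{ij}^k\ge0$ be the flow from $j$ to $i$, with $F_{jj}^k=0$, and define $\gamma_j^k$ and $w_{ij}^k$ by
\begin{equation}\label{eq:flow}
\gamma_j^k=\frac1{N_j}\sum_i F_{ij}^k,\qquad F_{ij}^k=w_{ij}^k\gamma_j^kN_j .
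\end{equation}
An individual at node $j$ travels with probability $p_j^{x,k}\in[0,1]$ if infected and $p_j^{T,k}\in[0,1]$ otherwise. The latter depends on the state through
\begin{equation}\label{eq:travel}
p_j^{T,k}(s_j^k+e_j^k+r_j^k)+p_j^{x,k}x_j^k=\gamma_j^k .
\end{equation}
If $\gamma_j^k=0$, nobody leaves $j$, and we take $w_{ij}^k=p_j^{T,k}=p_j^{x,k}=0$. For a sampling parameter $h>0$, define the travel matrix $P^k$ by
\begin{equation}\label{eq:P}
P_{jj}^k=1-hp_j^{T,k},\qquad P_{ij}^k=hw_{ij}^kp_j^{T,k}\quad(i\ne j),
\end{equation}
and define $Q^k$ in the same way from $p_j^{x,k}$. The columns of both matrices sum to one. The dynamics are
\begin{equation}\label{eq:model}
\begin{aligned}
S^{k+1}&=P^kS^k-U^k, &\qquad E^{k+1}&=P^kE^k+U^k-V^k,\\
I^{k+1}&=Q^kI^k+V^k-D^k, & R^{k+1}&=P^kR^k+D^k,
\end{aligned}
\end{equation}
where $U_i^k=h\beta_i^kx_i^kS_i^k$, $V_i^k=h\sigma_i^kE_i^k$, and $D_i^k=h\delta_i^kI_i^k$ count the newly exposed, infected, and recovered individuals. Dividing the $i$th rows of \eqref{eq:model} by $N_i$ gives exactly \cite[Eq.~(13)]{butler}.

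Two assumptions keep the model well defined.

\begin{assumption}\label{as:balance}
For all $i$ and $k$, $\sum_jF_{ij}^k=\sum_jF_{ji}^k$.
\end{assumption}

\begin{assumption}\label{as:step}
For all $i$ and $k$, the rates $\beta_i^k,\sigma_i^k,\delta_i^k$ are positive, and each of $h(\beta_i^k+p_i^{T,k})$, $h(\sigma_i^k+p_i^{T,k})$, and $h(\delta_i^k+p_i^{x,k})$ is at most one.
\end{assumption}

\begin{lemma}\label{lem:defined}
Under Assumptions~\ref{as:balance}--\ref{as:step}, the vectors $S^k,E^k,I^k,R^k$ are non-negative and sum to $N$ for all $k$. Moreover, in proportions, every point of
\[
\mathcal H=\{(\alpha\mathbf 1,\mathbf 0,\mathbf 0,(1-\alpha)\mathbf 1):\alpha\in[0,1]\}
\]
is an equilibrium.
\end{lemma}

\begin{proof}
Suppose the first claim holds at time $k$. By Assumption~\ref{as:step}, no compartment loses more than it contains, so non-negativity persists. By \eqref{eq:flow}--\eqref{eq:model}, the total at node $i$ changes by $h\sum_j(F_{ij}^k-F_{ji}^k)=0$. At a point of $\mathcal H$ we have $U^k=V^k=D^k=\mathbf 0$, and this conservation of totals reads $P^kN=N$, so the point is fixed.
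\end{proof}

\begin{remark}\label{rem:step}
In \cite{butler}, the last condition of Assumption~\ref{as:step} is printed with $p_i^{T,k}$ in place of $p_i^{x,k}$. The infected leave at rate $p_i^{x,k}$, so the form above is the one that keeps $I^k$ non-negative. We use it for nothing else in proving Theorem~\ref{thm:main}, which therefore also holds under the printed condition for every trajectory that stays non-negative.
\end{remark}

Convergence requires two further assumptions. We say that there is an edge from $j$ to $i$ at time $k$ if $F_{ij}^k>0$.

\begin{assumption}[$K$-strong connectivity]\label{as:connected}
There is an integer $K\ge1$ such that the edges of any $K$ consecutive time steps together form a strongly connected graph on $[n]$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
(a) $\sum_k\min_i\sigma_i^k=\sum_k\min_i\delta_i^k=\infty$.
(b) The numbers $1-h\gamma_i^k$ and the nonzero flows $F_{ij}^k$ are bounded below by a positive constant.
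\end{assumption}

\begin{remark}\label{rem:nondeg}
Assumption~\ref{as:nondeg} is not listed in \cite[Theorem~1]{butler}, but the proof there depends on such conditions. Part (b) is equivalent to hypotheses (ii.a)--(ii.b) of \cite[Lemma~2]{butler}, which that proof takes to hold by construction. Part (a) excludes rates that decay so fast that the infection never clears. The theorem is false if either part is deleted (Examples~\ref{ex:a} and~\ref{ex:b}).

Both parts hold whenever $\sigma_i^k$, $\delta_i^k$, and the nonzero flows are bounded away from zero, in particular when they are constant or periodic. Indeed, $\gamma_i^k$ is a convex combination of $p_i^{T,k}$ and $p_i^{x,k}$, so Assumption~\ref{as:step} gives $1-h\gamma_i^k\ge h\min\{\sigma_i^k,\delta_i^k\}$.
\end{remark}

\section{Model Analysis}\label{sec:analysis}
In this section, we prove the convergence theorem. Connectivity enters only through the following estimate, in which $m=(n-1)K$.

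\begin{lemma}\label{lem:spread}
Let Assumption~\ref{as:connected} hold and let $y>0$. Suppose that vectors $z^t\ge\mathbf 0$, $t\ge k$, satisfy $z_i^{t+1}\ge yz_j^t$ whenever $i=j$ or $F_{ij}^t>0$. Then $z_i^{k+m}\ge y^mz_j^k$ for all $i,j\in[n]$.
\end{lemma}

\begin{proof}
Fix $j$. The sets $A_t=\{i:z_i^t\ge y^{t-k}z_j^k\}$ satisfy $j\in A_k\subseteq A_{k+1}\subseteq\cdots$. If $A_t\ne[n]$, some edge leaves $A_t$ at one of the times $t,\dots,t+K-1$, and its endpoint belongs to $A_{t+K}$. Thus the set gains a node every $K$ steps until it is full, and $A_{k+m}=[n]$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:balance}--\ref{as:nondeg}, every trajectory of \eqref{eq:model} converges to an equilibrium in $\mathcal H$. That is, for some $\alpha\in[0,1]$,
\[
(s^k,e^k,x^k,r^k)\to(\alpha\mathbf 1,\mathbf 0,\mathbf 0,(1-\alpha)\mathbf 1).
\]
\end{theorem}

\begin{proof}
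1) \emph{The infection vanishes.} The columns of $P^k$ and $Q^k$ sum to one, so in step $k$ the non-negative totals
\[
|S^k|,\qquad |S^k|+|E^k|,\qquad |S^k|+|E^k|+|I^k|
\]
decrease by $|U^k|$, $|V^k|$, and $|D^k|$, respectively. Hence $|E^k|$ and $|I^k|$ converge, and $\sum_k|V^k|$ and $\sum_k|D^k|$ are finite. Since $|V^k|\ge h(\min_i\sigma_i^k)|E^k|$ and $|D^k|\ge h(\min_i\delta_i^k)|I^k|$, Assumption~\ref{as:nondeg}(a) forces both limits to be zero.

2) \emph{The susceptible proportions have a common limit.} With the convention $0/0=0$, let
\[
\alpha_k=\max_i\frac{s_i^k}{s_i^k+r_i^k}\in[0,1].
\]
Fix $k$, and for $t\ge k$ put $z^t=\alpha_k(S^t+R^t)-S^t$. Then $z^k\ge\mathbf 0$, and \eqref{eq:model} gives
\begin{equation}\label{eq:key}
z^{t+1}=P^tz^t+\alpha_kD^t+(1-\alpha_k)U^t\ \ge\ P^tz^t .
\end{equation}
The entries of $P^t$ are non-negative, so $z^t\ge\mathbf 0$ for all $t\ge k$, which says that $\alpha_t\le\alpha_k$. Therefore $\alpha_k$ decreases to a limit $\alpha\in[0,1]$.

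By \eqref{eq:travel} and part 1), $p_j^{T,t}-\gamma_j^t=(p_j^{T,t}-p_j^{x,t})x_j^t\to0$. Thus $P_{jj}^t=1-h\gamma_j^t+o(1)$, and $P_{ij}^t=hF_{ij}^t/N_j+o(1)$ for $i\ne j$. By Assumption~\ref{as:nondeg}(b), there is a constant $y>0$ such that, for all large $t$, $P_{ij}^t\ge y$ whenever $i=j$ or $F_{ij}^t>0$.

For large $k$, inequality \eqref{eq:key} therefore lets us apply Lemma~\ref{lem:spread}. Take $i$ to be a node attaining the maximum $\alpha_{k+m}$. Then, for every $j$,
\[
0\ \le\ y^mN_j\bigl(\alpha_k(s_j^k+r_j^k)-s_j^k\bigr)\ =\ y^mz_j^k\ \le\ z_i^{k+m}\ =\ (\alpha_k-\alpha_{k+m})\bigl(S_i^{k+m}+R_i^{k+m}\bigr).
\]
As $k\to\infty$, the right side tends to zero, while $s_j^k+r_j^k\to1$ by part 1). Hence $s_j^k\to\alpha$ and $r_j^k\to1-\alpha$.
\end{proof}

\begin{remark}
This convergence is what \cite{butler} calls asymptotic stability of the healthy states, and it is what the proof there sets out to show. The hypothesis in \cite{butler} that someone is initially exposed or infected is not needed. The term cannot be read in the sense of Lyapunov. Since $\mathcal H$ is a segment of equilibria, no nonempty proper closed subset of it attracts a neighborhood, and $\mathcal H$ itself can be unstable (Example~\ref{ex:unstable}).
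\end{remark}

The monotonicity of $\alpha_k$ does give Lyapunov stability below a threshold.

\begin{proposition}\label{prop:stable}
Under Assumptions~\ref{as:balance}--\ref{as:step}, every point of $\mathcal H$ with $\alpha<\inf_{i,k}\delta_i^k/\beta_i^k$ is Lyapunov stable.
\end{proposition}

\begin{proof}
Choose $\rho\in(0,1)$ with $\alpha<\rho\inf_{i,k}\delta_i^k/\beta_i^k$. For initial states near the given point, $\alpha_0$ satisfies the same inequality. The monotonicity of $\alpha_k$ used only Assumptions~\ref{as:balance}--\ref{as:step}, so $s_i^k\le\alpha_k\le\alpha_0$, and hence $U^k\le\rho D^k$. The sum of non-negative terms
\[
J_k=\sum_iN_i\bigl((1-\rho)(\alpha_0-s_i^k)+\rho(e_i^k+x_i^k)\bigr)
\]
therefore satisfies $J_{k+1}-J_k=|U^k|-\rho|D^k|\le0$. As the initial state approaches the given point, $\alpha_0\to\alpha$ and $J_0\to0$. Thus the trajectory approaches that point uniformly in $k$.
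\end{proof}

\section{Feedback Control}\label{sec:control}
The controller of \cite{butler} multiplies all flows and travel probabilities by $\theta^k=1-(\bar x^k)^{1/\eta}$, where $\bar x^k=\frac1n\sum_ix_i^k$ and $\eta>0$. It is simulated there with and without a vaccine. We model vaccination as a transfer of $Y^k\ge\mathbf 0$ individuals from $S^{k+1}$ to $R^{k+1}$ that leaves $S^{k+1}$ non-negative.

\begin{proposition}
Suppose that, along a controlled trajectory, the parameters before multiplication by $\theta^k$ satisfy Assumptions~\ref{as:balance}--\ref{as:nondeg}. Then the trajectory converges to a point of $\mathcal H$, with or without vaccination.
\end{proposition}

\begin{proof}
Vaccination lowers the three totals in part 1) by a further $|Y^k|$ and adds $Y^t$ to $z^{t+1}$ in \eqref{eq:key}, so Theorem~\ref{thm:main} remains valid with it. Multiplication by $\theta^k\in[0,1]$ preserves \eqref{eq:travel} and Assumptions~\ref{as:balance}, \ref{as:step}, and~\ref{as:nondeg}(a). These are all that part 1) uses, so $\theta^k\to1$. From some time on $\theta^k\ge1/2$, and then Assumptions~\ref{as:connected} and~\ref{as:nondeg}(b) hold as well. Apply Theorem~\ref{thm:main} from that time.
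\end{proof}

\section{Examples}\label{sec:examples}
In this section, we justify the form of Theorem~\ref{thm:main}. Each example has $h=1$ and two nodes with equal sizes and equal rates, and $p_i^{x,k}=p_i^{T,k}=\gamma_i^k=f_k$. All rates and all $f_k$ lie in $(0,1/2]$, so Assumptions~\ref{as:balance}--\ref{as:connected} hold, both as stated here and as printed in \cite{butler}.

\begin{example}[Without Assumption~\ref{as:nondeg}(a)]\label{ex:a}
Let $f_k=\beta^k=\delta^k=1/2$, $\sigma^k=2^{-k-2}$, and $|E^0|>0$. Assumption~\ref{as:nondeg}(b) holds. Since $|E^{k+1}|\ge(1-\sigma^k)|E^k|$ and $\sum_k\sigma^k=1/2$, we have $|E^k|\ge|E^0|/2$ for all $k$. The exposed states do not tend to zero.
\end{example}

\begin{example}[Without Assumption~\ref{as:nondeg}(b)]\label{ex:b}
Let $f_k=\beta^k=2^{-k-4}$ and $\sigma^k=\delta^k=1/2$, with $r_1^0=1$ and $s_2^0=x_2^0=1/2$. Assumption~\ref{as:nondeg}(a) holds. We have $s_1^{k+1}\le s_1^k+f_k$ and $s_2^{k+1}\ge(1-2f_k)s_2^k$. Since $\sum_kf_k=1/8$, it follows that $s_1^k\le1/8$ and $s_2^k\ge3/8$ for all $k$. There is no common limit.
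\end{example}

\begin{example}[Instability of $\mathcal H$]\label{ex:unstable}
Let $f_k=\beta^k=\sigma^k=1/2$ and $\delta^k=1/8$, so that all four assumptions hold. Start both nodes at $(1-\varepsilon,\varepsilon,0,0)$ with $0<\varepsilon<1/2$. The nodes stay identical and the travel terms cancel. In any step with $s_1^k\ge1/2$ we have $D^k\le U^k/2$, so $e_1+x_1$ gains at least half of what $s_1$ loses. Since $e_1^k+x_1^k\to0$, there must be a first $k$ with $s_1^k<1/2$. At that time
\[
e_1^k+x_1^k\ge\varepsilon+\tfrac12\bigl(\tfrac12-\varepsilon\bigr)\ge\tfrac14,
\]
however small $\varepsilon$ is.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We have proved that, under Assumptions~\ref{as:balance}--\ref{as:nondeg}, the SEIR model with population flows converges to a homogeneous healthy state. Once the infection is shown to vanish, the proof consists of inequality \eqref{eq:key} and a reachability estimate. It identifies the limit $\alpha$ as $\inf_k\alpha_k$, so the current state always gives an upper bound on the final susceptible proportion. Determining how $\alpha$ depends on the flows is a natural next question.

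\end{document}
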